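# Sparse approximation of triangular transports beyond analyticity: sharp Gevrey thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho$ and $\pi$ be probability measures on $[-1,1]^{\mathbb N}$ with positive densities of the form $\mathfrak f(\sum_j y_j\psi_j)$, where the $\psi_j$ lie in a Banach space and $(\|\psi_j\|)_j\in\ell^p$, $p<1$. For holomorphic $\mathfrak f$, Zech and Marzouk approximated the Knothe–Rosenblatt transport from $\rho$ to $\pi$ by rational maps with $N$ coefficients and error $O(N^{1-1/p})$. We determine how far holomorphy can be relaxed in the Gevrey scale. The same rate holds for Gevrey order $s\le 1/p$, and for $s\le 1/p+1/2$ if the $\psi_j$ are orthogonal in a Hilbert space. Both thresholds are sharp. Above them, every generative model of polynomially growing pseudo-dimension fails to reach any algebraic rate for some admissible target, even in the Wasserstein distance. For $\|\psi_j\|=j^{-a}$, $a>1$, the optimal error over the class has the form $\exp(-c(\log N)^\gamma)$, with $\gamma=a/s$ and $\gamma=a/(s-1/2)$ respectively, whenever $\gamma<1$. Here $c$ depends on the densities.

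## 1 Introduction

In a Bayesian inverse problem on a Banach space $Z$, the unknown is often expanded as
$$\Phi(y):=\sum_{j\in\mathbb N}y_j\psi_j,\qquad y\in U:=[-1,1]^{\mathbb N}.$$
With a uniform prior on the coefficients, the posterior $\pi$ has a density $\mathfrak f\circ\Phi$, where $\mathfrak f$ is the normalized likelihood. We have two situations in mind:

- **General expansions.** Only the norms $\|\psi_j\|_Z$ are known.
- **Karhunen–Loève expansions.** The space $Z$ is a Hilbert space, and the $\psi_j$ are in addition orthogonal.

Samples of $\pi$ can be produced by applying a map $T$ with $T_\sharp\rho=\pi$ to samples of a simple measure $\rho$. Zech and Marzouk [17, 18] showed that the triangular Knothe–Rosenblatt (KR) map is sparse. If $\mathfrak f$ is holomorphic and bounded away from zero, and $(\|\psi_j\|)_j\in\ell^p$ with $p<1$, then $N$ coefficients approximate all of its components with total error $O(N^{1-1/p})$. This is the rate known for scalar holomorphic functions [6]. Westermann and Zech [16] later obtained dimension-independent rates for such densities through polynomial surrogates.

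The choice of analytic densities is motivated in [18, Sec. 2] by the need to control all constants uniformly in the dimension. This leaves open how much smoothness is required. Finitely many derivatives are known to be insufficient for the approximation of general functionals in infinite dimensions [13, 14]. At the other end, lower bounds for holomorphic functions are algebraic [1].

Between these lie the Gevrey classes, in which the $n$th derivative may grow like $(n!)^s$. They contain cutoff functions of finitely many variables when $s>1$, and they arise for parametric PDEs [5, 9] and the corresponding posteriors [8]. The dimension-independent quadrature bounds in [8, Thm. 7] assume $s<1/p$. To our knowledge, infinite dimensional transports have not been analyzed for these classes.

We show that the rate of [18] is unchanged up to and including a critical value of $s$, and that no algebraic rate survives beyond it. The critical value depends on the geometry of the expansion. It is $1/p$ in the first situation above and $1/p+1/2$ in the second. The breakdown cannot be repaired by choosing monomials adaptively, by giving up triangularity, or by using neural networks of polynomial size with standard activations.

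### 1.1 Contributions and outline

Sec. 2 states the main result for a scale of geometries containing both situations. In Sec. 3 we prove that the KR transport inherits Gevrey regularity with dimension-independent constants. The complex extension used in [18] is unavailable, so we treat the transport as a single map between weighted sequence spaces.

Sec. 4 contains the upper bounds, both below the threshold (Thm. 4.2) and above it (Thm. 4.3). Sec. 5 contains the lower bound (Thm. 5.3), which shows that the threshold and the exponent in Thm. 4.3 are optimal. The proofs are collected in the appendices.

## 2 Main result

Let $U_k:=[-1,1]^k$, and let $\mu$ denote the uniform probability measure on $U$ or on $U_k$. Densities are taken with respect to $\mu$. We write $x_{[k]}=(x_1,\dots,x_k)$ and use standard multiindex notation. For $r\in[1,\infty]$ and a positive sequence $b\in\ell^1$, put
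$$|v|_b:=\|(b_jv_j)_j\|_{\ell^r}.$$
Derivatives $D^n$ are measured in the operator norm of $n$-linear maps.

**Assumption 2.1.** Let $s\ge1$. There are a real Banach space $Z$, vectors $\psi_j\in Z$, constants $M,L,R>0$, and a real function $\mathfrak f$ that is $C^\infty$ on a neighbourhood of $\Phi(U)$, such that:

- (a) $\|\sum_jv_j\psi_j\|_Z\le|v|_b$ for all finitely supported $v$;
- (b) on $\Phi(U)$ we have $\mathfrak f\ge M$ and $\|D^n\mathfrak f\|\le LR^n(n!)^s$ for all $n\ge0$;
- (c) $f:=\mathfrak f\circ\Phi$ satisfies $\int_Uf\,d\mu=1$.

We then write $f\in\mathcal G^s_r(b)$.

With $b_j\ge\|\psi_j\|_Z$, condition (a) always holds for $r=1$. It holds for $r=2$ if the $\psi_j$ are orthogonal in a Hilbert space, and for general $r$ if they have disjoint supports in $Z=L^r$. By Cauchy's estimates, the densities of [18, Assumption 2.1] belong to $\mathcal G^1_1(b)$.

**Rational transports.** We use the parametrization introduced in [17, Sec. 4.2]. Call a polynomial $p_k$ on $U_k$ *admissible* if $1+p_k(x_{[k-1]},\cdot)$ is not the zero polynomial for any $x_{[k-1]}\in U_{k-1}$. Set
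$$\tilde T_k(x_{[k]}):=-1+2\,\frac{\int_{-1}^{x_k}(1+p_k(x_{[k-1]},t))^2\,dt}{\int_{-1}^{1}(1+p_k(x_{[k-1]},t))^2\,dt}.\tag{2.1}$$
Then $\tilde T=(\tilde T_k)_{k\in\mathbb N}$ is a monotone triangular bijection of $U$, and $p_k=0$ gives $\tilde T_k=x_k$. Let $\mathcal R_N$ be the set of these maps for which the $p_k$ have at most $N$ nonzero monomial coefficients in total. The degrees are not restricted.

**General models.** The *pseudo-dimension* of a class of real functions is the largest $V$ for which there are points $x_1,\dots,x_V$ and levels $t_1,\dots,t_V$ such that the class realizes all $2^V$ truth patterns of the inequalities $g(x_i)>t_i$.

A *model of polynomial capacity* consists of probability spaces $(\Omega_N,P_N)$ and sets $\mathcal F_N$ of measurable maps $G=(G_k)_k:\Omega_N\to U$ such that, for some $\lambda\ge1$,
$$\operatorname{Pdim}\{G_k:G\in\mathcal F_N\}\le(2kN)^\lambda\qquad\forall k,N\in\mathbb N.\tag{2.2}$$
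By Lemma 5.1 this covers $\mathcal R_N$ with $P_N=\rho$. It also covers ReLU and sigmoidal networks of size $N$ with arbitrary real weights and outputs clipped to $[-1,1]$.

**Distances.** Throughout, "dist" is any one of the total variation distance TV, the Hellinger distance H, the Kullback–Leibler divergence KL, and the Wasserstein distances $W_q$, $1\le q<\infty$. The last may be taken on $U$ with the metric $d(x,y):=\sum_jb_j|x_j-y_j|$, or in the Banach space of the target after pushing forward by $\Phi$.

The results are expressed through
$$\sigma:=s-1+\frac1r,\qquad \delta:=\max\Big\{0,\frac12-\frac1r\Big\},\qquad \gamma:=\frac{a+\delta}{\sigma+\delta},\tag{2.3}$$
where $\gamma$ is used only when $b_j=j^{-a}$.

**Theorem 2.2.** *Let $p\in(0,1)$, $s\ge1$ and $r\in[1,\infty]$.*

1. *Suppose $s\le\frac1p+1-\frac1r$. If $b\in\ell^p$ and $f_\rho,f_\pi\in\mathcal G^s_r(b)$, then*
$$\inf_{\tilde T\in\mathcal R_N}\operatorname{dist}(\tilde T_\sharp\rho,\pi)\le CN^{1-1/p}.$$
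2. *Suppose $s>\frac1p+1-\frac1r$. There is $b\in\ell^p$ such that, for every model of polynomial capacity, some $f_\pi\in\mathcal G^s_r(b)$ satisfies*
$$\lim_{N\to\infty}N^t\inf_{G\in\mathcal F_N}\operatorname{dist}(G_\sharp P_N,\pi)=\infty\qquad\forall t>0.$$
3. *Suppose $b_j=j^{-a}$ with $1<a<\sigma$. For all $f_\rho,f_\pi\in\mathcal G^s_r(b)$, the maps in $\mathcal R_N$ achieve the error $C\exp(-c(\log N)^\gamma)$. For every model of polynomial capacity, some target in this class has error at least $\exp(-(\log N)^\gamma)$ for all large $N$.*

*The constants $C,c>0$ may depend on the densities and on the choice of* dist*, but not on $N$.*

Part 1 is contained in Thm. 4.2. Part 3 combines Thms. 4.3 and 5.3. Part 2 follows from part 3 by choosing $1/p<a<\sigma$, since then $b\in\ell^p$ and $\gamma<1$.

For example, let $\|\psi_j\|=j^{-2}$. Every rate below $1$ is attained if $s<2$ for general expansions, and if $s<5/2$ for orthogonal ones. At $s=3$ the optimal exponents $\gamma$ are $2/3$ and $4/5$.

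**Example 2.3 (Bayesian inference).** Let $\mathfrak u:Z\to\mathbb R^m$ be a parameter-to-observation map satisfying the derivative bounds in (b). With additive nondegenerate Gaussian noise and the prior $\mu$, the posterior density belongs to $\mathcal G^s_r(b)$, by the composition rule in Lemma 3.1.

The targets in our lower bound are of this form. They satisfy $\frac12\le\mathfrak f\le\frac32$ on all of $Z$, so $\mathfrak u:=\sqrt{2\log(2/\mathfrak f)}$ is Gevrey of order $s$. Since $e^{-\mathfrak u^2/2}=\mathfrak f/2$, each is the posterior for the single observation $0$ under standard Gaussian noise.

## 3 Gevrey regularity of $T$

For a density $f$, define the marginal and conditional densities
$$\hat f_0:=1,\qquad\hat f_k(x_{[k]}):=\int_Uf(x_{[k]},t)\,d\mu(t),\qquad f_k:=\hat f_k/\hat f_{k-1}.$$
The triangular map $S$ with components
$$S_k(x_{[k]}):=x_k+\int_{-1}^{x_k}\big(f_k(x_{[k-1]},t)-1\big)\,dt\tag{3.1}$$
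pushes $f\mu$ to $\mu$. The KR transport from $\rho$ to $\pi$ is given by
$$T_{[k]}=(S^\pi_{[k]})^{-1}\circ S^\rho_{[k]}.$$
For continuous positive densities, $T$ is a bijection of $U$ with $T_\sharp\rho=\pi$, and [18, Thm. 3.3] gives
$$f_\rho=(f_\pi\circ T)\prod_{k\in\mathbb N}\partial_kT_k.\tag{3.2}$$

Equip every $\mathbb R^k$ containing a cube $U_k$ with the norm $|\cdot|_b$. A family of smooth maps is *uniformly Gevrey* if a single constant $A$ satisfies $\|D^ng(x)\|\le A^n(n!)^s$ for all members $g$, all points $x$ and all $n\ge1$. For scalar functions we also require uniform boundedness.

We use the following result of Harbrecht, Schmidlin and Schwab [9, Thms. 6 and 7, Rmk. 5]. Its constants do not depend on the Banach spaces involved.

**Lemma 3.1.** *Compositions of uniformly Gevrey families are uniformly Gevrey. If a uniformly Gevrey family consists of diffeomorphisms $g$ with $\|(Dg(x))^{-1}\|$ uniformly bounded, then the inverses are uniformly Gevrey.*

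The second assertion is their implicit mapping theorem for the equation $g(u)-y=0$. By the first, scalar uniformly Gevrey families are closed under products. They are also closed under reciprocals and square roots when bounded below by a positive constant.

Put $Q_k:=\sqrt{\partial_kT_k}-1$. This is the function that $p_k$ in (2.1) has to approximate.

**Proposition 3.2.** *Let $f_\rho,f_\pi\in\mathcal G^s_r(b)$. There is $c_0>0$ with $c_0\le\partial_kT_k\le1/c_0$ for all $k$. The following families, indexed by $k\in\mathbb N$ and $t\in U_1$, are uniformly Gevrey:*
$$T_{[k]}:U_k\to U_k,\qquad Q_k:U_k\to\mathbb R,\qquad b_k^{-1}Q_k(\cdot,t):U_{k-1}\to\mathbb R.$$

For $r>1$, a bound on $D^n$ makes mixed derivatives in many different variables smaller than evaluation on the coordinate vectors suggests. This is why $\sigma$ replaces $s$ in the next statement. The underlying Cauchy estimate is classical in the study of Bohr radii of $\ell^r$-balls; see [4].

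**Corollary 3.3.** *In the setting of Prop. 3.2 there is $C$ such that, for all $k$, $x\in U_k$ and $\nu\in\mathbb N_0^k$,*
$$\frac{|\partial^\nu Q_k(x)|}{\nu!}\le C^{|\nu|+1}(|\nu|!)^\sigma\,b_k^{\max\{1,\nu_k\}}\prod_{j<k}b_j^{\nu_j}.\tag{3.3}$$
*Moreover, for all $I\subseteq\{1,\dots,k\}$ and $n\ge1$,*
$$\Bigg(\sum_{|\nu|=n,\ \operatorname{supp}\nu\subseteq I}\Big|\frac{\partial^\nu Q_k(x)}{\nu!}\Big|^2\Bigg)^{1/2}\le C^n(n!)^{s-1}\|(b_j)_{j\in I}\|_{\ell^r}^n.\tag{3.4}$$

## 4 Convergence of the transport and of the pushforward measures

We first pass from errors in $Q_k$ to errors in the measures. Part (i) below follows the corresponding argument in [18]. Part (ii) needs only mean-square accuracy, so it must allow $\partial_k\tilde T_k$ to vanish.

**Lemma 4.1.** *Let $f_\rho,f_\pi\in\mathcal G^s_r(b)$. There are $C,\varepsilon_0>0$ such that the following holds for all polynomials $p_k$, of which only finitely many are nonzero.*

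*(i) If $\varepsilon:=\sum_k\|Q_k-p_k\|_{L^\infty}\le\varepsilon_0$, then the $p_k$ are admissible and*
$$\sum_k\Big(\|T_k-\tilde T_k\|_{L^\infty}+\|\partial_kT_k-\partial_k\tilde T_k\|_{L^\infty}\Big)+\operatorname{dist}(\tilde T_\sharp\rho,\pi)\le C\varepsilon.\tag{4.1}$$

*(ii) Suppose the $p_k$ are admissible. Let $\varepsilon_k:=\|Q_k-p_k\|_{L^2(\mu)}$, and let $n_k$ be the degree of $p_k$ in $x_k$, with $n_k=0$ if $p_k=0$. Then*
$$\mathrm{KL}(\tilde T_\sharp\rho,\pi)\le C\sum_k\big(\varepsilon_k+n_k\sqrt{\varepsilon_k}\big).$$

Below the threshold it suffices to differentiate a fixed number of times in each variable. The resulting sums resemble those for the weights of higher order quasi-Monte Carlo rules [7].

**Theorem 4.2.** *Let $p\in(0,1)$, $b\in\ell^p$, $\sigma\le1/p$ and $f_\rho,f_\pi\in\mathcal G^s_r(b)$. There is $C$ such that, for every $N\in\mathbb N$, some $\tilde T\in\mathcal R_N$ makes the left-hand side of (4.1) at most $CN^{1-1/p}$.*

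For $s=r=1$ this recovers the rates of [18, Thms. 5.2, 6.1 and 6.4].

Above the threshold, accuracy $e^{-m}$ may require resolving the joint dependence on about $K=m^{1/\gamma}$ leading variables. We show that $e^{O(K)}$ monomials suffice for all variables together. The proof uses a Legendre analogue of the weighted Parseval identity of [3].

**Theorem 4.3.** *Let $b_j=j^{-a}$ with $1<a<\sigma$, and let $f_\rho,f_\pi\in\mathcal G^s_r(b)$. There are $C,c>0$ such that, for every $N\in\mathbb N$, some $\tilde T\in\mathcal R_N$ satisfies*
$$\operatorname{dist}(\tilde T_\sharp\rho,\pi)\le C\exp\big(-c(\log N)^\gamma\big).$$

## 5 Lower bounds

The use of pseudo-dimension for lower bounds in nonlinear approximation goes back to Maiorov and Ratsaby [15]. It requires neither bounded parameters nor a continuous choice of them. The next lemma gives a way to check (2.2).

**Lemma 5.1.** *Suppose that for all $k$ and $N$ one algorithm decides whether $G_k(x)>t$, for $G\in\mathcal F_N$. Its inputs are $t$, a fixed encoding of $x$ as a real vector, and real parameters describing $G_k$. It may use arithmetic operations, comparisons and the exponential function. If the numbers of parameters and operations are polynomial in $kN$, then (2.2) holds. In particular, (2.2) holds for $\mathcal F_N=\mathcal R_N$.*

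Our targets are assembled from doubly exponentially many well separated functions of $n$ variables. Their directional derivatives are kept small by random signs, as in the Kahane–Salem–Zygmund inequality [11]. Put $\bar r:=\min\{r,2\}$.

**Lemma 5.2.** *There is an absolute constant $C$ with the following property. For every $n\ge2$ there is a set $\mathcal H_n$ of at least $\frac12\exp(2^{n-4})$ smooth functions on $\mathbb R^n$ such that:*

- *(i) $\int_{U_n}g\,d\mu=0$ for $g\in\mathcal H_n$, and $\|g-g'\|^2_{L^2(U_n,\mu)}\ge\frac12$ for distinct $g,g'\in\mathcal H_n$;*
- *(ii) with respect to the unweighted $\ell^{\bar r}$-norm,*
$$\|D^lg(y)\|\le C^{l+1}n^2(l!)^{1-1/\bar r}\qquad\forall g\in\mathcal H_n,\ y\in\mathbb R^n,\ l\ge0.$$

We place one such function on each dyadic block of coordinates.

**Theorem 5.3.** *Let $b_j=j^{-a}$ with $1<a\le\sigma$, let $\eta>0$, and fix a model of polynomial capacity. Take $Z=\ell^r$ and $\psi_j=j^{-a}e_j$. There is $f_\pi=\mathfrak f\circ\Phi\in\mathcal G^s_r(b)$ such that, for all sufficiently large $N$,*
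$$\inf_{G\in\mathcal F_N}\operatorname{dist}(G_\sharp P_N,\pi)\ge\exp\big(-\eta(\log N)^\gamma\big).$$
*Moreover, $\frac12\le\mathfrak f\le\frac32$ and the Gevrey bounds hold on all of $Z$, with constants depending only on $a,s,r,\eta,\lambda$.*

**Remark 5.4.** For $a=\sigma$ the lower bound is $N^{-\eta}$, with $\eta>0$ arbitrary. Thus at the endpoint $\sigma=1/p$, replacing $b\in\ell^p$ by $b_j=j^{-1/p}$ leaves no positive rate valid for the whole class.

## 6 Conclusions

In the Gevrey scale, the approximation theorem of [18] extends exactly to $s\le1/p+1-1/r$. The geometry of the expansion therefore affects how much smoothness is needed, and orthogonality gains half a Gevrey order. For $b_j=j^{-a}$ with $1<a<\sigma$, sparse rational triangular maps attain the exponent $\gamma$, and no model of polynomial capacity improves it over the class.

The lower bounds concern constructed likelihoods, and a particular PDE model may behave better. We do not claim that $1/p-1$ is the best rate in each distance below the threshold, and we have not determined the exact order when $a=\sigma$.

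## Appendix A. Proofs of Sec. 3

In all appendices, $C$ and $c$ are positive constants that may change from line to line. They do not depend on component indices, orders of differentiation, or discretization parameters. We use common constants $M,L,R$ for the two densities.

### A.1 Prop. 3.2

**Step 1.** Let $f$ be either density. Differentiating under the integral and using Assumption 2.1 (a) and (b) gives
$$M\le\hat f_k\le L,\qquad\|D^n\hat f_k\|\le LR^n(n!)^s.$$
Coordinate projections are contractions for $|\cdot|_b$. By Lemma 3.1, the $f_k$ are uniformly Gevrey, with values in $[M/L,L/M]$.

**Step 2.** Let $g_k:U_k\to\mathbb R$ be uniformly Gevrey with $\int g_k(x_{[k-1]},t)\,d\mu(t)=1$ for all $x_{[k-1]}$. We claim that the functions
$$b_k^{-1}\big(g_k(\cdot,t)-1\big)\tag{A.1}$$
are uniformly Gevrey on $U_{k-1}$.

Take $n\ge0$ and $v^1,\dots,v^n\in\mathbb R^{k-1}\times\{0\}$ of norm at most one. The function $D^n(g_k-1)(x)[v^1,\dots,v^n]$ has mean zero in $x_k$, so it vanishes for some $x_k$. Its derivative in $x_k$ is $D^{n+1}g_k(x)[v^1,\dots,v^n,e_k]$, and $|e_k|_b=b_k$. Hence it is bounded by
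$$2b_kA^{n+1}((n+1)!)^s\le b_kC^{n+1}(n!)^s.$$
This proves the claim.

**Step 3.** We show that the maps $S_{[m]}$, $m\in\mathbb N$, are uniformly Gevrey. Let $n\ge1$, let $v^1,\dots,v^n\in\mathbb R^m$ have norm at most one, and let $k\le m$. Write $v^i_{[k]}=\bar v^i+v^i_ke_k$ with $\bar v^i\in\mathbb R^{k-1}\times\{0\}$. Since $\partial_kS_k=f_k$, telescoping gives
$$D^nS_k[v^1_{[k]},\dots,v^n_{[k]}]=D^nS_k[\bar v^1,\dots,\bar v^n]+\sum_{i=1}^nv^i_k\,D^{n-1}f_k[\bar v^1,\dots,\bar v^{i-1},v^{i+1}_{[k]},\dots,v^n_{[k]}].$$
Apply (3.1) and Step 2 to the first term, and Step 1 to the others. The absolute value is then at most
$$C^n(n!)^s\Big(b_k+\sum_{i=1}^n|v^i_k|\Big).$$
Multiplying by $b_k$ and taking the $\ell^r$-norm over $k$ yields
$$\|D^nS_{[m]}\|\le C^n(n!)^s\Big(\sum_kb_k^2+n\Big).$$
The last factor can be absorbed into $C^n$.

**Step 4.** We bound the inverse Jacobian. Let $w=DS_{[m]}(x)v$. Then
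$$w_k=f_kv_k+DS_k[(v_{[k-1]},0)],$$
so Steps 1 and 2 give
$$b_k|v_k|\le Cb_k|w_k|+Cb_k^2|v_{[k-1]}|_b.$$
Take $\ell^r$-norms over $k\le j$, and bound the second contribution by its $\ell^1$-norm:
$$|v_{[j]}|_b\le C|w|_b+C\sum_{k\le j}b_k^2|v_{[k-1]}|_b.$$
The discrete Gronwall inequality gives $|v|_b\le C\exp(C\sum_kb_k^2)|w|_b$, uniformly in $m$ and $x$.

**Step 5.** Each $S_{[k]}$ is a diffeomorphism of the open cube. By Lemma 3.1, the maps $T_{[k]}=(S^\pi_{[k]})^{-1}\circ S^\rho_{[k]}$ are uniformly Gevrey there. Their derivatives extend continuously to $U_k$.

Differentiating $S^\pi_k\circ T_{[k]}=S^\rho_k$ in $x_k$ gives
$$\partial_kT_k=\frac{f_{\rho,k}}{f_{\pi,k}\circ T_{[k]}}.$$
These functions are uniformly Gevrey, with values in $[c_0,1/c_0]$ for $c_0=(M/L)^2$. Hence the $Q_k$ are uniformly Gevrey.

Finally, $\partial_kT_k$ has mean one in $x_k$, because $T_k(x_{[k-1]},\pm1)=\pm1$. Step 2 and the identity
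$$b_k^{-1}Q_k=\frac{b_k^{-1}(\partial_kT_k-1)}{1+\sqrt{\partial_kT_k}}$$
give the last assertion. ∎

### A.2 Cor. 3.3

Let $g$ belong to a uniformly Gevrey scalar family, and let $n\ge1$. Consider
$$H(v):=\frac1{n!}D^ng(x)[v,\dots,v]=\sum_{|\nu|=n}\frac{\partial^\nu g(x)}{\nu!}v^\nu.$$
Splitting a complex vector $v$ into real and imaginary parts gives
$$|H(v)|\le(2A)^n(n!)^{s-1}|v|_b^n.\tag{A.2}$$

Fix $\nu$ with $|\nu|=n$. On the torus where $|v_j|=n^{-1/r}/b_j$ for $j\in\operatorname{supp}\nu$ and $v_j=0$ otherwise, we have $|v|_b\le1$. Cauchy's estimate and $n^n\le e^nn!$ give
$$\frac{|\partial^\nu g(x)|}{\nu!}\le(2A)^n(n!)^{s-1}n^{n/r}b^\nu\le(2eA)^n(n!)^\sigma b^\nu.$$
To obtain (3.3), take $g=Q_k$ if $\nu_k\ge1$ and $g=b_k^{-1}Q_k(\cdot,x_k)$ if $\nu_k=0$. The case $\nu=0$ is the boundedness of the latter family.

For (3.4), take $g=Q_k$. Apply Parseval's identity and (A.2) on the torus where $|v_j|=1$ for $j\in I$ and $v_j=0$ otherwise. ∎

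## Appendix B. Proofs of Sec. 4

We use the standard inequalities
$$\mathrm H^2\le\mathrm{TV}\le\sqrt2\,\mathrm H,\qquad\mathrm{TV}\le\sqrt{\mathrm{KL}/2},\qquad W_1\le W_q\le\operatorname{diam}(U,d)\,\mathrm{TV}^{1/q}.\tag{B.1}$$
Since $\|\Phi(x)-\Phi(y)\|_Z\le d(x,y)$, Wasserstein distances in $Z$ are bounded by those on $U$.

### B.1 Lemma 4.1

**Step 1.** Suppose the $p_k$ are admissible. Fix $x_{[k-1]}$, and let $\|\cdot\|$ be the $L^2(\mu)$-norm in $x_k$. The functions
$$u_k:=1+Q_k,\qquad\tilde u_k:=\frac{1+p_k}{\|1+p_k\|}$$
have norm one, and $\partial_kT_k=u_k^2$, $\partial_k\tilde T_k=\tilde u_k^2$. Moreover,
$$\big|\|1+p_k\|-1\big|\le\|Q_k-p_k\|,\qquad\|u_k-\tilde u_k\|\le2\|Q_k-p_k\|.\tag{B.2}$$

The map $\tilde T$ acts as a smooth bijection on finitely many coordinates and fixes the others. By change of variables, $(\tilde T^{-1})_\sharp\pi$ has density
$$g:=(f_\pi\circ\tilde T)\prod_k\tilde u_k^2,$$
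which is positive almost everywhere. The quantities TV, H and KL are invariant under bimeasurable bijections, so we may compute them between $f_\rho\mu$ and $g\mu$. By (3.2),
$$\log\frac{f_\rho}g=\log f_\pi(T)-\log f_\pi(\tilde T)+\sum_k\log\frac{u_k^2}{\tilde u_k^2}.\tag{B.3}$$
Also, $\log f_\pi$ is Lipschitz for $d$, by Assumption 2.1 and the convexity of $\Phi(U)$.

**Step 2.** We prove (i). Since $u_k\ge\sqrt{c_0}$, a small $\varepsilon_0$ ensures $1+p_k>0$. The first inequality in (B.2) and the bounds on $u_k$ give
$$\|u_k^2-\tilde u_k^2\|_{L^\infty}\le C\|Q_k-p_k\|_{L^\infty}.$$
After decreasing $\varepsilon_0$, we have $\tilde u_k^2\ge c_0/2$.

Integrating in $x_k$ and summing over $k$ bounds the sum in (4.1). The coupling $(T,\tilde T)_\sharp\rho$ then bounds every $W_q$. Finally, (B.3) is at most $C\varepsilon$ in absolute value, which bounds TV, H and KL.

**Step 3.** We prove (ii). By (B.2) and the Cauchy–Schwarz inequality,
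$$\|u_k^2-\tilde u_k^2\|_{L^1(\mu)}\le4\varepsilon_k,\qquad\|T_k-\tilde T_k\|_{L^1(\mu)}\le8\varepsilon_k.$$
Integrating (B.3) against $f_\rho\mu$, it remains to show
$$\int\log_+(u_k^2/\tilde u_k^2)\,d\mu\le C(\varepsilon_k+n_k\sqrt{\varepsilon_k}).\tag{B.4}$$
Where $\tilde u_k^2\ge c_0/2$, the integrand is at most $2|u_k^2-\tilde u_k^2|/c_0$. The remaining set has measure at most $8\varepsilon_k/c_0$. On it, the integrand is at most $\log(1/c_0)+2\log_+(1/|\tilde u_k|)$.

For fixed $x_{[k-1]}$, the function $\tilde u_k$ is a polynomial of degree at most $n_k$, and $|\tilde u_k(t_0)|\ge1$ for some $t_0\in U_1$. If $z_i$ are its complex roots, then
$$\frac1{|\tilde u_k(t)|}\le\prod_i\frac{|t_0-z_i|}{|t-z_i|}\le\prod_i\Big(1+\frac2{|t-z_i|}\Big).$$
The $L^2(U_1)$-norm of $\log(1+2/|t-z|)$ is bounded uniformly in $z\in\mathbb C$. Thus $\|\log_+(1/|\tilde u_k|)\|_{L^2(\mu)}\le Cn_k$, and Cauchy–Schwarz gives (B.4). ∎

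### B.2 Thm. 4.2

**Step 1.** We bound Chebyshev coefficients. Fix an integer $h>2/p$. For a smooth function $g$ on $U_1$, let $\chi_n(g)$ be twice the mean of $g(\cos\theta)\cos(n\theta)$ over a period. Then $|\chi_n(g)|\le2\|g\|_{L^\infty}$, and integration by parts gives
$$\chi_n(g)=\frac{\chi_{n-1}(g')-\chi_{n+1}(g')}{2n},\qquad n\ge1.$$
Iterate this $i=\min\{n,h\}$ times. The $n$th Chebyshev coefficient, $n\ge1$, is then the integral of $g^{(i)}$ against a measure of total variation at most $2(n-i)!/n!\le C_hn^{-h}$. The coefficient of index zero is an average of $g$.

Apply this in each variable. Put $\kappa_j:=\min\{\nu_j,h\}$, so that $\kappa!\le(h!)^{|\kappa|}$. By (3.3) and $\sigma\le1/p$, the tensor Chebyshev coefficient of $Q_k$ with index $\nu$ is bounded by
$$a_{k,\nu}:=C^{|\kappa|+1}(|\kappa|!)^{1/p}\,b_k^{\max\{1,\kappa_k\}}\prod_{j<k}b_j^{\kappa_j}\prod_{j\in\operatorname{supp}\nu}\nu_j^{-h}.$$

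**Step 2.** With $w_\nu:=\prod_j(1+\nu_j)$, we claim
$$B:=\sum_k\sum_{\nu\in\mathbb N_0^k}w_\nu a_{k,\nu}^p<\infty.\tag{B.5}$$
Since $hp>2$, summing $w_\nu\prod_{j\in\operatorname{supp}\nu}\nu_j^{-hp}$ over all $\nu$ with a given $\kappa$ contributes at most $C^{|\kappa|}$.

Extend $\kappa$ by zeros. A given finitely supported $\kappa\in\{0,\dots,h\}^{\mathbb N}$ occurs for at most one $k$ with $\kappa_k\ne0$. All its other occurrences carry an extra factor $b_k^p$. Using the bound on $\kappa!$ again, we find a constant $C_1$ such that
$$B\le C\Big(1+\sum_kb_k^p\Big)\sum_\kappa\frac{|\kappa|!}{\kappa!}\prod_j(C_1b_j^p)^{\kappa_j}.$$

Choose $J$ with $\sum_{j>J}2C_1b_j^p\le\frac12$. Split $\kappa=\kappa'+\kappa''$ into its entries with $j\le J$ and $j>J$, and use
$$|\kappa|!\le2^{|\kappa|}|\kappa'|!\,|\kappa''|!.$$
There are only $(h+1)^J$ choices of $\kappa'$. By the multinomial theorem, the sum over $\kappa''$ is at most $\sum_{n\ge0}2^{-n}$. This proves (B.5).

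**Step 3.** By (B.5), the Chebyshev series of each $Q_k$ converges absolutely and uniformly. Let $p_k$ retain the terms with
$$a_{k,\nu}\ge\varepsilon:=(B/N)^{1/p}.$$
A Chebyshev polynomial of index $\nu$ has supremum norm one and at most $w_\nu$ monomials. The total number of monomials is therefore at most $B\varepsilon^{-p}=N$, and
$$\sum_k\|Q_k-p_k\|_{L^\infty}\le B\varepsilon^{1-p}=B^{1/p}N^{1-1/p}.$$

Lemma 4.1 (i) finishes the proof for large $N$. For the remaining $N$, take the identity. Its errors are finite because $\|Q_k\|_{L^\infty}\le Cb_k$ and both densities lie in $[M,L]$. ∎

### B.3 Thm. 4.3

Let $m$ be a large integer. Put $\alpha:=a+\delta$ and $K:=m^{1/\gamma}\ge m$, so that $K^\alpha=m^{\sigma+\delta}$. Steps 1–3 construct, for each $k$, a polynomial $p_k$ such that
$$\|Q_k-p_k\|_{L^2}\le Ce^{-m},\qquad\deg p_k\le m^C,\qquad p_k\text{ has at most }e^{CK}\text{ monomials}.\tag{B.6}$$
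Variables with index greater than $k$ are omitted throughout.

**Step 1.** We treat the variables of large index. For $|\nu|\le m$, (3.3) gives
$$\|\partial^\nu Q_k\|_{L^\infty}/\nu!\le C\beta^\nu,\qquad\beta_j:=Cm^\sigma j^{-a}.$$
Fix $\theta\in(1/a,1)$. Choose $J\le m^C$, with $J+1$ a power of two, such that $\sum_{j>J}\beta_j^\theta\le1/e$. Then also $\sum_{j>J}\beta_j\le1/e$.

Expand $Q_k$ about zero in the variables $x_j$, $j>J$, up to total degree $m-1$. The Taylor remainder is at most
$$C\Big(\sum_{j>J}\beta_j\Big)^m\le Ce^{-m}.$$
Over the multiindices supported in $\{j>J\}$ we have $\sum_\nu(\beta^\nu)^\theta\le2$. Retain only the set $\Gamma$ of those with $|\nu|<m$ and $\beta^\nu\ge e^{-m/(1-\theta)}$. Then $|\Gamma|\le2e^{m\theta/(1-\theta)}$, and the discarded terms sum to at most $Ce^{-m}$. We obtain
$$\bar Q_k=\sum_{\nu\in\Gamma}g_\nu(x_{[J]})x^\nu,\qquad\|Q_k-\bar Q_k\|_{L^\infty}\le Ce^{-m}.\tag{B.7}$$

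**Step 2.** We treat the first $J$ variables. Split them into the $O(\log m)$ blocks
$$I_n:=\{n,\dots,2n-1\},\qquad n=1,2,4,\dots,(J+1)/2.$$
Let $\mathsf L_i$ be the Legendre polynomials normalized in $L^2(\mu)$, and let $l_\nu$ be the tensor Legendre coefficients of $Q_k$.

For fixed $h$, the derivatives $\mathsf L_i^{(h)}$, $i\ge h$, are orthogonal for the measure $(1-t^2)^h\,d\mu(t)$. Their squared norms are
$$\frac{(i+h)!}{(i-h)!}\ge(h!)^2\binom ih.$$
Since $Q_k$ is smooth, tensorization gives
$$\sum_\nu l_\nu^2\binom\nu\kappa\le\|\partial^\kappa Q_k/\kappa!\|_{L^2}^2.$$
Sum over all $\kappa$ supported in $I_n$ with $|\kappa|=m$. Writing $|\nu_{I_n}|=\sum_{j\in I_n}\nu_j$, Vandermonde's identity yields
$$\sum_\nu l_\nu^2\binom{|\nu_{I_n}|}m\le\sup_x\sum_\kappa\Big|\frac{\partial^\kappa Q_k(x)}{\kappa!}\Big|^2\le\Big(C_2\,\frac{n+m}m\,(K/n)^{2\alpha}\Big)^m.\tag{B.8}$$
The last inequality is checked in two cases:

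- If $r\le2$, there are at most $(e(n+m)/m)^m$ terms. By (3.3), each is at most $(Cm^{2\sigma}n^{-2a})^m$.
- If $r>2$, then (3.4) gives the bound $(Cm^{2s-2}n^{2/r-2a})^m$. This suffices because $2(\sigma+\delta)=2s-1$ and $2\alpha=2a+1-2/r$.

Set
$$D_n:=m+\big\lceil e^3C_2(n+m)(K/n)^{2\alpha}\big\rceil.$$
Since $\binom Dm\ge(D/m)^m$ for $D\ge m$, (B.8) implies
$$\sum_{|\nu_{I_n}|>D_n}l_\nu^2\le e^{-3m}.$$
Let $\Pi$ be the orthogonal projection, acting on $x_{[J]}$ only, onto polynomials of total degree at most $D_n$ in each block $I_n$. Summing over the blocks gives $\|Q_k-\Pi Q_k\|_{L^2}\le Ce^{-m}$. By (B.7), the polynomial $p_k:=\Pi\bar Q_k$ satisfies the error and degree bounds in (B.6).

**Step 3.** We count monomials. There are at most $|\Gamma|\prod_n\binom{n+D_n}n$ of them.

For $n\le K$ we have $D_n\le CK(K/n)^{2\alpha}$, and hence
$$\log\binom{n+D_n}n\le n\log\big(e(1+D_n/n)\big)\le Cn\log(eK/n).$$
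The sum over dyadic $n\le K$ is $O(K)$.

For $n>K$ we have $D_n\le2m+CK(K/n)^{2\alpha-1}$. The function $D\mapsto D\log(e(1+n/D))$ is increasing and subadditive, and it bounds $\log\binom{n+D}D$. Since $n\le m^C$ and $\alpha>1$,
$$\log\binom{n+D_n}n\le Cm\log m+CK\,\frac Kn\log\frac{en}K.$$
These terms sum to $O(m\log^2m+K)$, which is $O(K)$ because $\gamma<1$. This proves (B.6).

**Step 4.** Add to $p_k$ the term $e^{-m}x_k^i$, where $i\ge1$ is the least integer exceeding its degree. This makes $p_k$ admissible and preserves (B.6).

Use these polynomials for $k\le e^{m/4}$, and put $p_k=0$ otherwise. In the latter case $\varepsilon_k\le Ck^{-a}$. Lemma 4.1 (ii) gives
$$\mathrm{KL}(\tilde T_\sharp\rho,\pi)\le Ce^{m/4}m^Ce^{-m/2}+C\sum_{k>e^{m/4}}k^{-a}\le Ce^{-cm}.$$
The total number of monomials is at most $\exp(Cm^{1/\gamma})$. For large $N$, choose the largest $m$ for which this is at most $N$. Then $m\ge c(\log N)^\gamma$. The other distances follow from (B.1), and the identity map covers small $N$. ∎

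## Appendix C. Proofs of Sec. 5

### C.1 Lemma 5.1

We use the bound of Karpinski and Macintyre [12] in the form [2, Thm. 8.14]. Suppose a class of $\{0,1\}$-valued functions has $W$ real parameters and is computed with at most $\tau$ arithmetic operations, comparisons and exponentials. Then its VC dimension is $O(W^2\tau^2)$. Applied to the indicators of $G_k(x)>t$, this gives the first assertion.

For $\mathcal R_N$, encode $x_{[k]}$ by its entries and the numbers $\log|x_j|$, with the value $0$ used when $x_j=0$. As parameters take the coefficients of $p_k$, the exponents of its monomials, and the parities of those exponents. There are $O(kN)$ parameters.

Each power $x_j^{\nu_j}$ is computed in $O(1)$ operations, as $\pm\exp(\nu_j\log|x_j|)$ or by a case distinction at zero. The polynomial $(1+p_k)^2$ has at most $(N+1)^2$ terms, and
$$\int_{-1}^{x_k}t^i\,dt=\frac{x_k^{i+1}+(-1)^i}{i+1}.$$
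Thus (2.1) is evaluated in $O(kN^2)$ operations, whatever the degrees. ∎

### C.2 Lemma 5.2

To avoid a clash with the target measure, write $\varpi=3.14\ldots$ for the circle constant. Let $\Xi:=\{\xi\in\{\pm1\}^n:\xi_1=1\}$. For $\omega\in\{\pm1\}^\Xi$, put
$$g_\omega(y):=|\Xi|^{-1/2}\sum_{\xi\in\Xi}\omega_\xi\cos(\varpi\langle\xi,y\rangle).$$
On $(U_n,\mu)$ the cosines are orthogonal, with mean zero and squared norm $\frac12$.

**Step 1.** We show that at least half of all $\omega$ satisfy (ii). Let $v^1,\dots,v^l$ lie in the unit ball $\mathbb B$ of $\ell^{\bar r}$ in $\mathbb R^n$. If $l>n$, then for every $\omega$,
$$|D^lg_\omega(y)[v^1,\dots,v^l]|\le2^{n/2}(\varpi n^{1-1/\bar r})^l\le C^l(l!)^{1-1/\bar r}.$$

Now let $1\le l\le n$. For uniformly random $\xi$, the $L^{2l}$-norm of $\langle\xi,v\rangle$ is at most $\|v\|_1$. By Khintchine's inequality it is also at most $\sqrt{2l}\,\|v\|_2$. The restriction $\xi_1=1$ is immaterial, by symmetry. Riesz–Thorin interpolation gives the bound $(2l)^{1-1/\bar r}\|v\|_{\bar r}$.

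For uniformly random $\omega$, the quantity $D^lg_\omega(y)[v^1,\dots,v^l]$ is a Rademacher sum. By Hölder's inequality, its coefficient vector has Euclidean norm at most
$$\varpi^l(2l)^{l(1-1/\bar r)}\le B_l:=C^l(l!)^{1-1/\bar r}.$$
The bound $B_0=1$ holds for $l=0$ as well. Hoeffding's inequality shows that the sum exceeds $tB_l$ in absolute value with probability at most $2e^{-t^2/2}$.

By periodicity it suffices to consider $(y,v^1,\dots,v^l)\in U_n\times\mathbb B^l$. This convex set lies in a cube of dimension at most $n(n+1)$. On it, the sum is $(Cn)^n$-Lipschitz for the maximum norm, for every $\omega$. A net with at most $\exp(Cn^4)$ points therefore determines its supremum up to an additive error of $1$.

Take $t=C'n^2$ with $C'$ large. A union bound over the nets and over $0\le l\le n$ proves the claim.

**Step 2.** Among these $\omega$, choose a maximal set with mutual Hamming distances at least $|\Xi|/4$. By Hoeffding's inequality, a Hamming ball of that radius contains at most a fraction $e^{-|\Xi|/8}$ of all sign vectors. The chosen set therefore has at least
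$$\tfrac12e^{|\Xi|/8}=\tfrac12\exp(2^{n-4})$$
elements. For two distinct elements, orthogonality gives
$$\|g_\omega-g_{\omega'}\|_{L^2}^2\ge\frac1{|\Xi|}\cdot\frac{|\Xi|}4\cdot4\cdot\frac12=\frac12.\qquad∎$$

### C.3 Thm. 5.3

Put $\alpha:=a+\delta$ and $\zeta:=\sigma+\delta$. Then
$$\gamma=\alpha/\zeta\le1,\qquad1-1/\bar r=s-\zeta.$$
Let $\eta'>0$, to be fixed at the end. Let $n$ range over the powers of two with $n\ge n_0$, and set
$$I_n:=\{n,\dots,2n-1\},\qquad\epsilon_n:=n^{-3}\exp(-\eta'n^\gamma).$$

**Step 1.** We construct a family of densities. For any choice of $g_n\in\mathcal H_n$, define
$$\mathfrak f(z):=1+\sum_n\epsilon_n\,g_n\big((j^az_j)_{j\in I_n}\big),\qquad z\in\ell^r.$$
The linear map $z\mapsto(j^az_j)_{j\in I_n}$ has norm at most $2^an^\alpha$ from $\ell^r$ to $\ell^{\bar r}$. By Lemma 5.2, the $l$th derivative of the $n$th summand is bounded by
$$n^{-1}C^{l+1}(l!)^{s-\zeta}\,n^{\alpha l}e^{-\eta'n^\gamma}.$$
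With $t=\eta'n^\gamma$ we have $n^\alpha=(t/\eta')^\zeta$, and
$$\sup_{t>0}t^{\zeta l}e^{-t}\le\zeta^{\zeta l}(l!)^\zeta.$$
The derivative is therefore at most $Cn^{-1}R^l(l!)^s$, where $R$ depends only on $a,s,r,\eta'$.

Since $n$ is dyadic, $\sum_nn^{-1}\le2/n_0$. The series and all its derivatives converge uniformly, so $\mathfrak f$ satisfies the Gevrey bounds on all of $\ell^r$. Fix $n_0$ so large that $\sum_n\epsilon_n\|g_n\|_{L^\infty}\le\frac12$ for every choice of the $g_n$. Then
$$f_\pi(y)=\mathfrak f(\Phi(y))=1+\sum_n\epsilon_ng_n(y_{I_n})$$
belongs to $\mathcal G^s_r(b)$.

For $g\in\mathcal H_n$, write $\pi_{n,g}:=(1+\epsilon_ng)\mu$ on $U_n$. Since all the $g_n$ have mean zero, the marginal of $\pi$ on $I_n$ is $\pi_{n,g_n}$. We may therefore choose each $g_n$ separately.

**Step 2.** We separate the possible marginals. Let $w$ be the $1$-Wasserstein distance on $U_n$ for the unweighted $\ell^1$-norm. For distinct $g,g'\in\mathcal H_n$, the function $g-g'$ is $Cn^2$-Lipschitz for this norm, and
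$$\int(g-g')\,d(\pi_{n,g}-\pi_{n,g'})=\epsilon_n\|g-g'\|_{L^2}^2\ge\epsilon_n/2.$$
Hence, for a small absolute constant $c$,
$$w(\pi_{n,g},\pi_{n,g'})>4t_n,\qquad t_n:=cn^{-2}\epsilon_n.\tag{C.1}$$

**Step 3.** We cover the marginals that the model can produce. By Haussler's theorem [10], a class of $[-1,1]$-valued functions of pseudo-dimension at most $V\ge1$ has an $L^1(P)$-cover of radius $t\le1$ with at most $(C/t)^V$ elements. Here $C$ is absolute and $P$ is any probability measure.

Apply this with radius $t_n/n$ to each component $G_k$, $k\in I_n$, where $V\le(4nN)^\lambda$. Coupling through the common latent variable shows that the $I_n$-marginals of the measures $G_\sharp P_N$, $G\in\mathcal F_N$, are covered by at most
$$(Cn/t_n)^{n(4nN)^\lambda}$$
balls of $w$-radius $t_n$. Since $\gamma\le1$, we have $\log(Cn/t_n)\le Cn$.

Take the union of these covers over all $N\le N_n:=2^{n/(2\lambda)}$. It has at most
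$$N_n\exp\big(Cn^2(4n)^\lambda2^{n/2}\big)$$
centres, which is fewer than $|\mathcal H_n|$ for large $n$.

By (C.1), each centre is within $2t_n$ of at most one $\pi_{n,g}$. We can thus choose $g_n$ so that $\pi_{n,g_n}$ is more than $2t_n$ from every centre. It is then more than $t_n$ from every $I_n$-marginal produced with $N\le N_n$. For the finitely many remaining $n$, choose $g_n$ arbitrarily. This defines a single target $\pi$.

**Step 4.** Given a large $N$, let $n$ be the smallest power of two with $N_n\ge N$. Then $n\le6\lambda\log N$.

The map $z\mapsto(j^az_j)_{j\in I_n}$ is $n(2n)^a$-Lipschitz from $\ell^r$ to $\ell^1$. Consequently, for every $G\in\mathcal F_N$ and all large $N$,
$$W_1\big((\Phi\circ G)_\sharp P_N,\Phi_\sharp\pi\big)\ge\frac{t_n}{n(2n)^a}\ge cn^{-a-6}e^{-\eta'n^\gamma}\ge\exp\big(-12\lambda\eta'(\log N)^\gamma\big).$$
By (B.1), each choice of dist is at least a constant times the square of this last quantity. Taking $\eta':=\eta/(25\lambda)$ completes the proof. ∎
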